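# Taking Turns with Poisson Bandits: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Keller and Rady (2009, 2010) study N ≥ 2 identical players who experiment in public with Poisson bandits whose successes are good but inconclusive news. Their main theorem provides Markov perfect equilibria in which the players take turns experimenting and all gain relative to the symmetric equilibrium. This paper gives a shorter proof under the same assumptions. One family of convex functions yields both the symmetric equilibrium and, by a small perturbation, the asymmetric ones. The turns are intervals of equal length under an explicit measure, and a single comparison gives the incentive constraints that turn-taking creates. In this construction, one turn per player suffices for equilibrium, and sufficiently many turns give the Pareto improvement.

**Keywords:** Strategic Experimentation, Poisson Bandit, Markov Perfect Equilibrium, Turn-Taking, Convexity.

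**JEL Classification Numbers:** C73, D83.

## 1 Introduction

A laboratory that tests an unproven technique in full view of its peers pays for the trial alone, while all of them learn from it. As hopes for the technique fade, each laboratory would like to leave the remaining trials to the others. One outcome is that all scale down their efforts together. Another is that they take turns.

Keller and Rady (2009, 2010), henceforth KR, compare these outcomes when successes arrive according to a Poisson process whose unknown intensity takes one of two positive values. They show that turn-taking is part of a Markov perfect equilibrium (MPE) for any number of players, that it raises the average payoff above that of the symmetric MPE, and that it can benefit every player. These are their Propositions 6 and 7, in the numbering of the 2009 version, which I follow throughout. Propositions 2 and 3 below establish both statements in full. The symmetric equilibrium is constructed along the way.

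KR's proof has two shooting arguments. The first produces the symmetric equilibrium. The second produces the average payoff under turn-taking, from an equation with three regimes whose boundaries depend on the solution. Each is followed by a proof of monotonicity. KR then find the switching points one player at a time, by repeated use of the intermediate value theorem. Finally, they secure incentives by making the turns short.

The present proof rests on three observations. First, the functions in the first shooting argument are convex and ordered. Second, their convexity implies a slope inequality that lets us attach a short phase of turn-taking to a function just above the symmetric payoff. This removes the second shooting argument. The same inequality bounds each player's payoff, whatever the length of the turns. Third, a player's departure from the average payoff is an integral against a fixed measure, so the switching points are simply quantiles of that measure.

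The equilibria obtained here need not be those that KR construct. KR extend turn-taking until the average payoff reaches a particular boundary, whereas here it occupies a short interval. That boundary is not part of their propositions, and neither their statements nor mine quantify the gain.

Several ideas are borrowed. From KR come the form of the equilibrium, the device of giving all players the same payoff after a success, the family of trial solutions, and the comparison of two functions at an extremum of their difference. Solving an equation interval by interval is the method of steps; see Bellman and Cooke (1963). The encouragement effect was identified by Bolton and Harris (1999). Asymmetric equilibria are constructed by Keller, Rady and Cripps (2005) for conclusive good news and by Keller and Rady (2015) for bad news. Hörner, Klein and Rady (2022) improve on the symmetric MPE by dropping the Markov restriction, which is kept here. KR's is the only earlier proof of the theorem that I know of.

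Section 2 describes the model, and Section 3 records the cooperative benchmark. Section 4 gives the equilibrium conditions and the convex family. Sections 5 and 6 treat symmetric and asymmetric equilibria. Section 7 concludes.

## 2 Poisson Bandits

There are $N\ge2$ players, who discount at rate $r>0$ in continuous time. At each instant, player $n$ puts a fraction $k_n\in[0,1]$ of her resource on a risky arm $R$ and the rest on a safe arm $S$. The safe arm pays the flow $(1-k_n)s$. The risky arm pays lump-sums of mean $h>0$ at Poisson rate $k_n\lambda_\theta$. The state $\theta\in\{0,1\}$ is unknown and common to all players, and arrivals are independent given $\theta$. The sizes of the lump-sums carry no information. The standing assumptions are

$$\lambda_1>\lambda_0>0,\qquad \lambda_0h<s<\lambda_1h .$$

Actions and outcomes are public, and $p$ denotes the common probability of $\theta=1$. Put $\Delta\lambda=\lambda_1-\lambda_0$, $\lambda(p)=\lambda_0+p\Delta\lambda$, and

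$$j(p)=\frac{\lambda_1p}{\lambda(p)},\qquad \delta(p)=j(p)-p=\frac{\Delta\lambda\,p(1-p)}{\lambda(p)} .$$

Let $K=\sum_nk_n$ be the *intensity of experimentation*. The belief jumps from $p$ to $j(p)$ at rate $K\lambda(p)$, and otherwise falls at speed $K\lambda(p)\delta(p)$. The map $j$ is increasing and concave, with $j(1)=1$.

The opportunity cost of playing $R$, and a convenient rescaling of it, are

$$c(p)=s-\lambda(p)h,\qquad \kappa(p)=\frac{r\,c(p)}{\lambda(p)}=\frac{rs}{\lambda(p)}-rh .$$

Both are positive below the myopic cut-off $p^m=(s-\lambda_0h)/(\Delta\lambda\,h)$ and negative above it. The function $\kappa$ is convex, with $\kappa'<0$.

All payoffs are measured *net of $s$*, so player $n$ receives

$$-\mathrm E\left[\int_0^\infty re^{-rt}\,k_{n,t}\,c(p_t)\,dt\right].$$

As in KR, a Markov strategy is a left-continuous, piecewise Lipschitz function $k_n:[0,1]\to[0,1]$ with finitely many pieces, applied to the belief $p_{t-}$. An MPE is a profile of such strategies that are mutual best responses from every initial belief.

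For a continuation payoff $v$, the informational benefit of experimentation is

$$b(p,v)=\frac{\lambda(p)}{r}\Big[v(j(p))-v(p)-\delta(p)v'(p)\Big], \tag{1}$$

where $v'$ is the left derivative and $b=0$ at $p\in\{0,1\}$. This expression is linear in $v$ and vanishes for affine $v$.

## 3 The Cooperative Benchmark

Let $\mu$ be the positive root of $\lambda_0(\lambda_0/\lambda_1)^\mu+\mu\Delta\lambda-\lambda_0=r/N$. There is exactly one, because the left side is convex, vanishes at $0$ and tends to infinity. On $]0,1]$, define $\phi(p)=(1-p)^{1+\mu}p^{-\mu}$. This function is of class $C^1$ and strictly convex, with $\phi(1)=0$ and $\phi'<0$ on $]0,1[$. Substitution into (1) gives

$$b(p,\phi)=\phi(p)/N. \tag{2}$$

On $]0,1[$, put $\gamma=c/\phi$. In terms of $\ell=p/(1-p)$, we have $\gamma=(s-\lambda_0h)\ell^\mu-(\lambda_1h-s)\ell^{\mu+1}$. Hence $\gamma'$ vanishes at

$$p_N^*=\frac{\mu(s-\lambda_0h)}{(\mu+1)(\lambda_1h-s)+\mu(s-\lambda_0h)}<p^m \tag{3}$$

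and is negative to the right of this belief. The function $V_N=\gamma(p_N^*)\phi-c$ therefore satisfies

$$V_N(p_N^*)=V_N'(p_N^*)=0,\qquad V_N>0\ \text{ on }]p_N^*,1],\qquad b(p,V_N)=\frac{V_N(p)+c(p)}{N}. \tag{4}$$

The same formulas with $N=1$ define $p_1^*$ and $V_1$. KR identify $p_N^*$ as the efficient cut-off and $V_N$ as the efficient net payoff above it. The proofs below use only the formulas.

## 4 The Strategic Problem

A strategy profile is an MPE if there are continuous, piecewise $C^1$ functions $v_1,\dots,v_N$ such that, for all $n$ and $p$,

$$v_n(p)=K(p)\,b(p,v_n)-k_n(p)\,c(p),\qquad k_n(p)\in\arg\max_{k\in[0,1]}k\,\big[b(p,v_n)-c(p)\big]. \tag{5}$$

To see this, let player $n$ use any action process $k_t$, and let $K_t$ be the resulting intensity. Dynkin's formula and (5) give

$$v_n(p_0)=\mathrm E\int_0^\infty re^{-rt}\big[v_n(p_t)-K_t\,b(p_t,v_n)\big]dt\ \ge\ -\mathrm E\int_0^\infty re^{-rt}k_t\,c(p_t)\,dt,$$

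with equality if she follows $k_n$. Kinks do not matter, since the belief spends zero time at any one of them while $K_t>0$. So $k_n$ is a best response and $v_n$ is its payoff.

Conversely, the payoff functions of any MPE are continuous and satisfy (5). This is the standard necessity of the Bellman equation; see Section 4 of KR, and Davis (1993) for the general theory. It is used only for the uniqueness of the symmetric equilibrium.

For $q\in[p_N^*,p^m]$, consider a trial payoff $f_q$ under which everybody plays $R$ above $q$ and is indifferent below $q$:

$$f_q=N\gamma(q)\phi-c\ \text{ on }[q,1],\qquad b(p,f_q)=c(p)\ \text{ on }]0,q]. \tag{6}$$

Written out, the second condition is

$$f_q(j(p))-f_q(p)-\delta(p)f_q'(p)=\kappa(p). \tag{7}$$

**Lemma 1 (A convex family)** *There are $C^1$ functions $f_q$ on $]0,1]$ that satisfy (6) and have the following properties:*

1. *$f_q(p)$ and $f_q'(p)$ are jointly continuous in $(p,q)$;*
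2. *$f_q$ is strictly convex if $q<p^m$;*
3. *$f_q>f_{\hat q}$ on $]0,1[$ if $q<\hat q$.*

PROOF: Set $f_q=N\gamma(q)\phi-c$ on $[p^m,1]$, and extend it continuously to the left by solving

$$b(p,f_q)=\gamma(\min\{p,q\})\,\phi(p).$$

On each of the intervals $[j^{-i-1}(p^m),j^{-i}(p^m)]$, $i=0,1,\dots$, the term $f_q(j(p))$ is already known, so this is a linear ordinary differential equation. These intervals cover $]0,p^m]$. The data are continuous in $(p,q)$, so $f_q(p)$ is too, and the equation then gives the same for $f_q'(p)$. By (2), $N\gamma(q)\phi-c$ solves the equation on all of $[q,1]$. This proves (6) and part 1.

For part 2, write $f=f_q$. It is strictly convex on $[q,1]$ because $\gamma(q)>0$. On $]0,q]$, equation (7) shows that $f$ is of class $C^2$, and differentiating it gives

$$\delta(p)f''(p)=j'(p)\big[f'(j(p))-f'(p)\big]-\kappa'(p).$$

If $f''(p)\le0$ for some $p\le q$, take the largest such $p$. Then $f'$ increases on $[p,1]$, so the right side is positive, a contradiction.

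For part 3, let $D=f_q-f_{\hat q}$. Since $\gamma$ is strictly decreasing on $[p_N^*,1[$, we have $b(p,D)\ge0$ everywhere and $D'<0$ on $[\hat q,1[$. If $D'(p)\ge0$ for some $p<\hat q$, take the largest such $p$. Then $D(j(p))<D(p)$, so $b(p,D)<0$, a contradiction. Thus $D$ decreases strictly to $D(1)=0$. ■

All the equilibria below have the same form at high and at low beliefs. For $q<p^m$, put

$$\alpha_q=\frac{f_q}{(N-1)c}\ \text{ on }]0,q[,\qquad \alpha_q=1\ \text{ on }[q,1].$$

**Lemma 2 (High and low beliefs)**

1. *Let $0<a<q<p^m$, $f_q(a)\ge0$ and $f_q'(a)\ge0$. Then $f_q$ is strictly increasing on $[a,1]$. The action $\alpha_q$ is Lipschitz on $]a,1]$, and is interior and strictly increasing on $]a,q[$. If all players use it, (5) holds on $]a,1]$ with $v_n=f_q$.*
2. *Let $v_n=0$ on $[0,a]$ and $v_n\le\kappa(a)$ on $[0,j(a)]$. If all players use $S$ on $[0,a]$, then (5) holds there.*

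PROOF: In part 1, strict convexity makes $f_q$ strictly increasing on $[a,1]$. The properties of $\alpha_q$ follow because $c$ is positive and decreasing on $[a,q]$ and $f_q(q)=(N-1)c(q)$. On $]a,q[$ we have $b=c$ and $f_q=\alpha_q(Nb-c)$. On $[q,1]$ we have $b=\gamma(q)\phi\ge c$ and $f_q=Nb-c$.

In part 2, $p\le a$ implies $v_n(j(p))\le\kappa(a)\le\kappa(p)$, that is, $b(p,v_n)\le c(p)$. ■

## 5 Symmetric Equilibrium

Let $F(p,x)=\max\{c(p),(x+c(p))/N\}$, which is non-decreasing in $x$. If (5) holds at $p$ with a common action $k$ and a common payoff $v(p)\ge0$, then

$$b(p,v)\le F(p,v(p)),\quad\text{with equality if }v(p)>0. \tag{8}$$

Indeed, $k=0$ gives $v=0$ and $b\le c$. An interior $k$ gives $b=c$ and $0\le v=(N-1)kc\le(N-1)c$. Finally, $k=1$ gives $b=(v+c)/N\ge c$.

**Lemma 3 (Comparison)** *Let $v$ and $\hat v$ be continuous and non-negative on $[a,1]$, and equal at both ends. Suppose that on $]a,1[$ the function $v$ satisfies (8) and $\hat v$ satisfies the inequality in (8). Then $v\le\hat v$.*

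PROOF: Otherwise the largest maximizer $p$ of $v-\hat v$ is interior, and $v(p)>\hat v(p)\ge0$. The difference has a non-negative left derivative at $p$ and is strictly smaller at $j(p)$. Hence $b(p,v)<b(p,\hat v)\le F(p,\hat v(p))\le F(p,v(p))$, contrary to (8). ■

**Proposition 1 (Symmetric equilibrium)** *There are beliefs $p_N^*<\tilde p<p^\dagger<p^m$ with $f_{p^\dagger}(\tilde p)=f_{p^\dagger}'(\tilde p)=0$. In the unique symmetric MPE, the players use $S$ on $[0,\tilde p]$ and $\alpha_{p^\dagger}$ on $]\tilde p,1]$. Their payoff $w$ equals $0$ on the first interval and $f_{p^\dagger}$ on the second.*

PROOF: The minimum of $f_q$ over $[p_N^*,1]$ is continuous in $q$. For $q<p^m$ we have $f_q>0$ on $[q,1]$, because $N\gamma(q)>\gamma$ on $[q,1[$ and $c(1)<0$. So the minimum is positive for $q=p_N^*$. It is negative for $q=p^m$, since $f_{p^m}$ vanishes at $p^m$ with positive slope. It is therefore zero for some $q=p^\dagger$ strictly in between. Write $f=f_{p^\dagger}$, and let $\tilde p\in[p_N^*,p^\dagger[$ attain this minimum. Then $f'(\tilde p)\ge0$, so Lemma 2(1) applies with $a=\tilde p$.

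Suppose $\tilde p=p_N^*$. Lemma 3 and (4) then give $f\le V_N$ on $[\tilde p,1]$. It follows that $c(\tilde p)=b(\tilde p,f)\le b(\tilde p,V_N)=c(\tilde p)/N$, which is false. So $\tilde p$ is an interior minimizer, and $f'(\tilde p)=0$. Now (7) gives $w(j(\tilde p))=\kappa(\tilde p)$. As $w$ is non-decreasing, Lemma 2(2) completes the verification of (5).

The payoff of any symmetric MPE is non-negative, equals $0$ at $p=0$ and $-c(1)$ at $p=1$, and satisfies (8). By Lemma 3, applied in both directions, it equals $w$. Where $w>0$, the equation $w=k(Nb-c)$ determines the common action $k$. Where $w=0$ we must have $k=0$, since $k>0$ would require $b\ge c>0$ and hence $w>0$. ■

In particular, $w$ is of class $C^1$, $w'\ge0$, and $w\le f_{p^\dagger}$ on $]0,1]$. The next fact is not needed for the construction. It shows that experimentation continues below the single-agent cut-off.

**Corollary 1 (Encouragement effect)** *$\tilde p<p_1^*$.*

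PROOF: Suppose not. Then $V_1-w$ vanishes at both ends of $[p_1^*,1]$ and has zero slope at $p_1^*$. At an interior maximizer $p$ we would have $b(p,V_1)\le b(p,w)\le F(p,V_1(p))$. This is impossible, since $b(p,V_1)=V_1(p)+c(p)$ is positive and exceeds $c(p)$. So $V_1<w$ on $]p_1^*,1[$. But then $b(p_1^*,w)>b(p_1^*,V_1)=c(p_1^*)=F(p_1^*,0)$, contrary to (8). ■

## 6 Asymmetric Equilibria

Lowering $q$ slightly from $p^\dagger$ lifts the graph of $f_q$ off the level zero. A short phase of turn-taking will bridge the gap. We first locate this phase, then divide it among the players, and finally compare individual payoffs with $w$.

### 6.1 Locating the Phase of Turn-Taking

Define $H_q(p)=f_q(j(p))-\kappa(p)$. If her payoff after a success is given by $f_q$, the last experimenter is indifferent about stopping at a zero of $H_q$. By (7),

$$\delta f_q'=H_q-f_q\quad\text{on }]0,q]. \tag{9}$$

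In particular, $H_{p^\dagger}(\tilde p)=0$.

**Lemma 4 (Slope inequality)** *$\delta(\tilde p)\,H_{p^\dagger}'(\tilde p)>\kappa(\tilde p)$.*

PROOF: Write $f=f_{p^\dagger}$, and evaluate $j$, $\delta$, $\kappa$ and their derivatives at $\tilde p$. Convexity of $f$, concavity of $j$, and convexity of $\kappa$ with $\kappa(1)<0$ give, respectively,

$$\delta f'(j)\ge f(j)-f(\tilde p)=\kappa>0,\qquad j'\ge\frac{1-j}{1-\tilde p},\qquad -\kappa'>\frac{\kappa}{1-\tilde p}.$$

Therefore

$$\delta H_{p^\dagger}'=j'\,\delta f'(j)-\delta\kappa'>\frac{(1-j)+\delta}{1-\tilde p}\,\kappa=\kappa.\qquad ■$$

Suppose that $K=1$ and that a success leads to the payoff $f_q$. After multiplication by $r/\lambda$, the equation in (5) becomes

$$Lv_n=H_q+(1-k_n)\kappa,\qquad\text{where}\quad Ly=\delta y'+\Big(1+\frac r\lambda\Big)y. \tag{10}$$

The average payoff $z$ then solves $Lz=H_q+\beta\kappa$, with $\beta=1-1/N$.

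Fix a positive function $\psi$ on $]0,1[$ with $\psi'/\psi=(1+r/\lambda)/\delta$. Any continuous, piecewise $C^1$ function $y$ with $y(a)=0$ satisfies

$$y(p)=\frac1{\psi(p)}\int_a^p\frac{\psi(x)}{\delta(x)}\,Ly(x)\,dx. \tag{11}$$

Thus $Ly>0$ to the right of $a$ implies $y>0$ there.

**Lemma 5 (Thresholds)** *There are beliefs $p_N^*<p^\flat<p^\sharp<p^\ddagger<p^\dagger$, with $p^\flat<\tilde p$ and $p^\sharp<j(p^\flat)$, for which the following holds. Let $H=H_{p^\ddagger}$, and let $z$ solve $Lz=H+\beta\kappa$ with $z(p^\flat)=0$. Then $H(p^\flat)=0$, $z(p^\sharp)=f_{p^\ddagger}(p^\sharp)$, and on $[p^\flat,p^\sharp]$*

$$\delta H'>\kappa,\qquad H<\min\{\beta c,\kappa\},\qquad z'>w'. \tag{12}$$

PROOF: By Lemma 4, $H_{p^\dagger}$ is negative just to the left of $\tilde p$. By Lemma 1(3), $H_q(\tilde p)>0$ for $q<p^\dagger$. So for $q$ slightly below $p^\dagger$, the function $H_q$ has a largest zero $a_q$ below $\tilde p$, and $a_q\to\tilde p$ as $q\uparrow p^\dagger$. Put $a_{p^\dagger}=\tilde p$. Let $z_q$ solve $Lz_q=H_q+\beta\kappa$ on $]0,1[$ with $z_q(a_q)=0$. By Lemma 1(1) and (11), the functions $f_q$, $H_q$, $z_q$ and their first derivatives converge locally uniformly, as $q\uparrow p^\dagger$, to those for $q=p^\dagger$.

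For $q=p^\dagger$, the pair $(H_q,z_q)$ satisfies (12) at the belief $\tilde p$. The first inequality is Lemma 4, the second holds because $H_q(\tilde p)=0$, and the third holds because $z_q'=\beta\kappa/\delta>0=w'$ there. Fix $\hat p$ with $\tilde p<\hat p<\min\{p^\dagger,j(\tilde p)\}$, so close to $\tilde p$ that these inequalities hold on a neighborhood of $[\tilde p,\hat p]$. Integrating the third gives $z_{p^\dagger}(\hat p)>w(\hat p)=f_{p^\dagger}(\hat p)$.

All these inequalities are strict. We can therefore choose $q<p^\dagger$ such that $(H_q,z_q)$ satisfies (12) on $[a_q,\hat p]$ and

$$p_N^*<a_q,\qquad \hat p<\min\{q,j(a_q)\},\qquad z_q(\hat p)>f_q(\hat p).$$

At the other end of the interval, $z_q(a_q)=0\le f_{p^\dagger}(a_q)<f_q(a_q)$. So $z_q$ and $f_q$ agree at some $p^\sharp\in\,]a_q,\hat p[$. Take $p^\flat=a_q$ and $p^\ddagger=q$. ■

### 6.2 Constructing the Equilibria

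**Proposition 2 (Asymmetric MPE)** *There are beliefs $p_N^*<p^\flat<p^\sharp<p^\ddagger<p^m$ with $j(p^\flat)>p^\sharp$ such that, for every integer $M\ge1$, the game has an MPE with the following properties.*

1. *Nobody experiments on $[0,p^\flat]$.*
2. *The interval $]p^\flat,p^\sharp]$ is divided into $MN$ consecutive subintervals, which the players take in rotation. On each, one player uses $R$ and the others use $S$, so $K=1$.*
3. *On $]p^\sharp,p^\ddagger[$ all players choose the same interior action, which is strictly increasing in the belief. On $[p^\ddagger,1]$ they all use $R$. Their payoffs coincide on $[p^\sharp,1]$.*
4. *On $]p^\flat,1]$, the intensity $K$ is continuous except for a jump at $p^\sharp$.*
5. *The average payoff is strictly increasing on $[p^\flat,1]$, is continuously differentiable on $[0,1]$ away from $p^\flat$ and $p^\sharp$, and strictly exceeds $w$ on $]p^\flat,1[$.*

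PROOF: Take the thresholds and the functions $H$ and $z$ from Lemma 5. Write $f=f_{p^\ddagger}$ and $I=\,]p^\flat,p^\sharp]$.

*Step 1: Strategies and payoffs.* Let $\nu$ be the measure on $I$ with the positive density $\psi\kappa/\delta$. Cut $I$ into $MN$ left-open, right-closed intervals of equal $\nu$-measure, and assign them to players $1,\dots,N$ in rotation. Within $I$, each player uses $R$ on her own intervals and $S$ on the others. All players use $S$ on $[0,p^\flat]$ and $\alpha_{p^\ddagger}$ on $]p^\sharp,1]$.

Set $v_n=0$ on $[0,p^\flat]$ and $v_n=f$ on $]p^\sharp,1]$. On $I$, let $v_n$ be the continuous solution of $Lv_n=H+(1-k_n)\kappa$ that starts from $v_n(p^\flat)=0$. By (11),

$$v_n(p)-z(p)=\frac1{\psi(p)}\int_{p^\flat}^p\Big(\frac1N-k_n\Big)\,d\nu\qquad\text{for }p\in I. \tag{13}$$

Summing over $n$ shows that the $v_n$ have average $z$ on $I$. The integral vanishes at $p^\sharp$, so $v_n(p^\sharp)=z(p^\sharp)=f(p^\sharp)$. Each $v_n$ is thus continuous and piecewise $C^1$.

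*Step 2: Best responses.* Since $H(p^\flat)=0$ and $\delta H'>\kappa>0$, we have $H>0$ on $I$. It follows that $0<Lv_n\le H+\kappa<LH$ on $I$. By (11) and (12),

$$0<v_n<H<\min\{\beta c,\kappa\}\quad\text{on }I. \tag{14}$$

This gives (5) on each of the three ranges of beliefs.

On $]p^\sharp,1]$, Lemma 2(1) applies. Indeed, (14) gives $0<f(p^\sharp)<H(p^\sharp)$, and then (9) gives $f'(p^\sharp)>0$. The lemma also shows that the strategies are admissible.

On $I$, every success takes the belief above $j(p^\flat)>p^\sharp$. So (10) says that $v_n=b(p,v_n)-k_nc$. By (14), the experimenter has $b=v_n+c>c$, and each free-rider has $b=v_n<c$.

On $[0,p^\flat]$, Lemma 2(2) applies. Indeed, $v_n<\kappa<\kappa(p^\flat)$ on $I$ by (14), while $v_n=f\le f(j(p^\flat))=\kappa(p^\flat)$ on $[p^\sharp,j(p^\flat)]$.

*Step 3: The remaining properties.* Parts 1–3 follow from the construction and Lemma 2(1). So does part 4, since (14) gives

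$$K(p^\sharp+)=\frac{f(p^\sharp)}{\beta c(p^\sharp)}<1=K(p^\sharp).$$

The average payoff consists of the three $C^1$ pieces $0$, $z$ and $f$. On $I$ we have $z'>w'\ge0$, and $z(p^\flat)=w(p^\flat)=0$. So $z$ is strictly increasing and exceeds $w$ there. On $[p^\sharp,1[$, the function $f$ is strictly increasing, and $f>f_{p^\dagger}\ge w$ by Lemma 1(3). This proves part 5. ■

Because $p^\flat<\tilde p<p_1^*$, these equilibria exhibit the encouragement effect as well.

### 6.3 Pareto Improvements

The thresholds and the average payoff do not depend on $M$. Raising $M$ spreads the gain more evenly.

**Proposition 3 (Pareto improvement)** *For all sufficiently large $M$, the equilibrium of Proposition 2 gives every player a payoff strictly above the symmetric equilibrium payoff $w$ at every belief in $]p^\flat,1[$.*

PROOF: On $[p^\sharp,1[$, each payoff equals the average, which exceeds $w$. At beliefs $p\in I$ with $p\le\tilde p$, (14) gives $v_n>0=w$. This leaves $I\cap[\tilde p,1]$, which is compact because $p^\flat<\tilde p$. On this set, $z-w$ has a positive lower bound that does not depend on $M$.

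The integral in (13) vanishes after each full round of $N$ turns, each round has measure $\nu(I)/M$, and $\psi$ is increasing. Hence

$$|v_n-z|\le\frac{\nu(I)}{M\,\psi(p^\flat)}\quad\text{on }I.$$

For large $M$, the right side is smaller than that lower bound. ■

## 7 Concluding Remarks

The proof separates three requirements on the schedule of turns. The bounds (14), which deliver the incentives, hold for any division of $I$ among the players. Equal shares of the measure $\nu$ make the payoffs meet at $p^\sharp$. Frequent rotation is used only to pass the average gain on to every player.

The argument is local, and it does not determine how long the phase of turn-taking can be. It also relies on beliefs jumping upward, so it does not cover the bad-news model of Keller and Rady (2015).
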